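\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage[parfill]{parskip}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\SetKwInput{Input}{Input}
\SetKwInput{Output}{Output}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ma}{\mathbf{A}}
\newcommand{\me}{\mathbf{E}}
\newcommand{\mh}{\mathbf{H}}
\newcommand{\mm}{\mathbf{M}}
\newcommand{\ms}{\mathbf{S}}
\newcommand{\mv}{\mathbf{V}}
\newcommand{\mw}{\mathbf{W}}
\newcommand{\mx}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Hel}{\operatorname{Hel}}
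\newcommand{\med}{\operatorname{med}}
\newcommand{\Descend}{\mathsf{Descend}}
\newcommand{\Stage}{\mathsf{Stage}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Approximate Lewis weights from leverage scores of optimal precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how precise leverage scores must be in order to yield a two-sided $\eps$-approximation of the $\ell_p$-Lewis weights of an $n\times d$ matrix, for $p\ge2$. Relative error $\Theta(\eps)$ is necessary and sufficient, regardless of $p$ and $d$, even if the errors are adversarial. With precision within a logarithmic factor of this threshold, our algorithm needs only $\tO(\min\{\sqrt p,1/\sqrt\eps\})$ leverage score computations. Apers, Gribling and Sidford (2024) used $\tO(pd/\eps)$ computations of precision $O(\eps/(pd))$, and Padmanabhan (2026) used $\tO(p)$ computations of precision $O(\eps/(p^2\sqrt d))$. The latter algorithm outputs multiplicative estimates of the true weights, and for that task we gain a factor $\sqrt p$ in both parameters, up to logarithms. Our analysis replaces the optimality gap by a version that charges for movement in $\ell_1$. This quantity can be driven far below the level at which errors stall the ordinary gap.
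\end{abstract}

\section{Introduction}

Let $\ma\in\R^{n\times d}$ have rows $a_1^\top,\dots,a_n^\top$. As usual, we assume that $\ma$ has rank $d$ and no zero rows. The \emph{leverage scores}
\[
\sigma_i(\ma):=a_i^\top(\ma^\top\ma)^{-1}a_i,\qquad i\in[n],
\]
lie in $(0,1]$, sum to $d$, and quantify how much each row can contribute to $\norm{\ma x}_2^2$. Their counterparts for $\norm{\ma x}_p^p$ are the \emph{$\ell_p$-Lewis weights} $w_p(\ma)$ \cite{Lew78,CP15}, the unique positive solution of
\begin{equation}\label{eq:lewis}
w=\sigma(\mw^{\frac12-\frac1p}\ma),\qquad \mw=\operatorname{Diag}(w).
\end{equation}
They are used for row sampling \cite{CP15} and in classical and quantum interior point methods \cite{LS19,AG23}. Two notions of approximation concern us. A positive vector $v$ is a \emph{two-sided $\eps$-approximation} if
\begin{equation}\label{eq:two}
(1-\eps)\,\sigma(\mv^{\frac12-\frac1p}\ma)\le v\le(1+\eps)\,\sigma(\mv^{\frac12-\frac1p}\ma),
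\end{equation}
and it is an \emph{$\eps$-estimate} if $(1-\eps)w_p(\ma)\le v\le(1+\eps)w_p(\ma)$. For $\eps\le1/2$, an $\eps$-estimate is a two-sided $O(\eps)$-approximation \cite[Lemma 6]{AGS24}.

Algorithms for these tasks repeatedly compute leverage scores of row rescalings of $\ma$. Their cost depends on the number of such computations and also on the relative error $\delta$ they can tolerate. For instance, the standard sketching method spends $O(\delta^{-2}\log n)$ linear system solves per computation \cite{SS08}. For fixed $p<4$, the contraction of Cohen and Peng \cite{CP15} needs $\tO(1)$ computations and tolerates $\delta=\Theta(\eps)$. For all $p\ge2$, Lee \cite{Lee16} uses $\tO(1/\eps)$ computations with $\delta=\Theta(\eps)$. His theorem asserts \eqref{eq:two}, but, as pointed out in \cite{AGS24}, its proof gives only the left inequality together with $\norm v_1\le(1+\eps)d$.

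Apers, Gribling and Sidford \cite{AGS24} obtained both inequalities from $\tO(pd/\eps)$ computations with $\delta=\Theta(\eps/(pd))$; see also \cite{GSZ26}. With exact leverage scores, the number of computations for an $\eps$-estimate has dropped from $\tO(p^3)$ \cite{FLPS22} to $\tO(p^2)$ \cite{GSZ26} and then to $\tO(p)$ \cite{Pad26,CL26}. Chu and Li \cite[Remark 13]{CL26} also report a bound of $\tO(p\log p+\sqrt p\log(1/\eps))$ due to Song. Padmanabhan \cite[Theorem 1.5]{Pad26} shows that her $O(p\log(pn/\eps))$ computations tolerate $\delta=\Theta(\eps/(p^2\sqrt d))$. Thus, for $p>4$, these two-sided guarantees all ask for leverage scores that are more precise than the output by a factor polynomial in $p$ and $d$.

We remove this factor, and we reduce the number of computations at the same time.

\begin{theorem}[Lewis weights at optimal precision]\label{thm:intro}
Let $p\ge2$, $0<\eps<1$ and $m=\min\{p,1/\eps\}$. For every integer $1\le k\le\log_2(2dm)$, a deterministic algorithm finds a two-sided $\eps$-approximation of the $\ell_p$-Lewis weights of $\ma$ from
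\[
O\big(k\,(dm)^{1/k}\sqrt m\,\log^2(2n/\eps)\big)
\]
leverage score computations, each with arbitrary relative errors of size at most $\delta=\eps/(640k)$. In particular, either of the following suffices:
\begin{enumerate}
\item[(i)] $O\big(\min\{\sqrt p,1/\sqrt\eps\}\log^3(2n/\eps)\big)$ computations with $\delta=\Theta(\eps/\log(2dm))$;
\item[(ii)] for any fixed $c>0$, $O\big((dm)^c\sqrt m\log^2(2n/\eps)\big)$ computations with $\delta=\Theta(\eps)$.
\end{enumerate}
\end{theorem}

The precision in (ii) is optimal up to a constant factor: if $\delta>2\eps/(1-\eps)$, then no number of computations is enough (Proposition~\ref{prop:lower}). Part (i) gives the two-sided guarantee asserted in \cite{Lee16}, up to logarithmic factors and by a different algorithm, with $1/\sqrt\eps$ in place of $1/\eps$. We do not know whether the count in (i) and the precision in (ii) can be had together. The same method gives estimates.

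\begin{theorem}[Multiplicative estimates]\label{thm:est}
For $p\ge2$ and $0<\eps<1$, an $\eps$-estimate of $w_p(\ma)$ can be found from $O(\sqrt p\log^2(pn/\eps))$ leverage score computations with $\delta=\Theta(\eps/(p^{3/2}\sqrt d))$.
\end{theorem}

Compared with \cite[Theorem 1.5]{Pad26}, this saves a factor $\sqrt p$ in both the count and the precision, and costs one more logarithm in the count.

We work with the convex potential $f$ of \cite{LS19,FLPS22}, for which \eqref{eq:two} amounts to $\norm{\nabla f(v)}_\infty\lesssim\eps$. Errors of size $\delta$ in all coordinates leave an optimality gap that grows with $d$, so an analysis through the gap loses a power of $d$ in the precision. We track instead the largest decrease of $f$ that remains available when movement costs $\tau$ per unit of $\ell_1$ distance. This is the perturbation in Ekeland's variational principle \cite{Eke74}. Our main technical result, Theorem~\ref{thm:stage}, shrinks this \emph{penalized gap} by any desired factor while raising $\tau$ by only $O(\delta)$. Once the penalized gap is a small multiple of $\eps^2$, a clipped Cohen--Peng update gives \eqref{eq:two}. That last step builds on the post-processing in \cite{AGS24} and \cite[Theorem 6]{GSZ26}. Growing penalties with moving centers were used before to make gradients small in Euclidean space \cite{AZ18,LOZ23}.

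The penalized problems are solved by the Auslender--Teboulle form of Nesterov's accelerated method \cite{AT06,Tse08}, with the entropy as mirror map. The penalty keeps errors from accumulating, much as a bounded domain does in \cite{dA08}. Smoothness relative to the entropy does not by itself permit acceleration \cite{AO26}. We use in addition that the ratio of each leverage score to its weight is convex and nonincreasing in the weights. Bounding these ratios along the trajectory is an idea from \cite{FLPS22}, and our proof of the bound extends the convexity and telescoping argument of \cite{Lee16,CCLY19}.

\section{Preliminaries}

Matrices are written in boldface and $\preceq$ is the Loewner order. Inequalities, powers and maxima involving vectors are entrywise. We write $\one$ for the all-ones vector and $\med$ for the median of three numbers. The notation $\tO$ hides logarithms of $n$, $p$ and $1/\eps$. We work in real arithmetic. For $p=2$ both theorems follow from a single leverage score computation, so from now on $p>2$ and $\theta:=1-2/p\in(0,1)$.

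\begin{definition}
A \emph{$\delta$-approximate leverage score computation} takes a positive diagonal matrix $\ms$ and returns any vector $s$ with $(1-\delta)\sigma(\ms\ma)\le s\le(1+\delta)\sigma(\ms\ma)$. The choice of $s$ may depend on the entire history.
\end{definition}

For $w\in\R^n_{>0}$ put
\[
\mm(w):=\ma^\top\mw^\theta\ma,\qquad q_i(w):=a_i^\top\mm(w)^{-1}a_i,\qquad
\rho_i(w):=\frac{\sigma_i(\mw^{\theta/2}\ma)}{w_i}=w_i^{\theta-1}q_i(w).
\]
Then $w_i\rho_i(w)\le1$ and $\ip{\rho(w)}{w}=d$. One $\delta$-approximate computation gives a vector $\tilde\rho$ with $(1-\delta)\rho(w)\le\tilde\rho\le(1+\delta)\rho(w)$, which we call a \emph{$\delta$-estimate of $\rho(w)$}. The potential and its gradient are
\[
f(w):=\norm w_1-\frac1\theta\log\det\mm(w),\qquad \nabla f(w)=\one-\rho(w).
\]
With $\kl(a,b):=a\log(a/b)-a+b$, we use the three divergences
\begin{gather*}
D(u,w):=f(u)-f(w)-\ip{\nabla f(w)}{u-w},\\
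\KL(u,w):=\sum_i\kl(u_i,w_i),\qquad \Hel(u,w):=\sum_i(\sqrt{u_i}-\sqrt{w_i})^2 .
\end{gather*}
Note that $\Hel(u,w)\le\norm{u-w}_1$. We also have
\begin{equation}\label{eq:klhel}
\kl(a,b)\le\big(2+\max\{0,\log(a/b)\}\big)(\sqrt a-\sqrt b)^2 .
\end{equation}
Indeed, $\kl(a,b)=b\,g(\sqrt{a/b})$ for $g(s)=2s^2\log s-s^2+1$, and Taylor's theorem applies with $g(1)=g'(1)=0$ and $g''(s)=4+4\log s$.

\begin{definition}[Penalized gap]
For $\tau\ge0$ and $w\in\R^n_{>0}$, let
\[
G_\tau(w):=\sup_{u\in\R^n_{>0}}\big\{f(w)-f(u)-\tau\norm{u-w}_1\big\}.
\]
\end{definition}
The penalized gap is nonnegative and nonincreasing in $\tau$. The next two lemmas collect what we need about $\rho$ and $f$.

\begin{lemma}\label{lem:rho}
Each $\rho_i$ is convex and nonincreasing in every coordinate, and $\rho(cw)=\rho(w)/c$ for $c>0$. In particular, all entries of $\nabla^2f(w)$ are nonnegative.
\end{lemma}
\begin{proof}
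Since $1/q_i(w)=\min\{x^\top\mm(w)x:a_i^\top x=1\}$, we have
\[
\frac1{\rho_i(w)}=\min_{x:\,a_i^\top x=1}\ \sum_j w_i^{1-\theta}w_j^\theta\,(a_j^\top x)^2 .
\]
Weighted geometric means are concave, nondecreasing and homogeneous of degree one. Nonnegative sums and minima preserve these properties, and the reciprocal of a positive concave function is convex.
\end{proof}

\begin{lemma}\label{lem:growth}
Let $u,w\in\R^n_{>0}$ and let $\xi_1,\dots,\xi_d$ be the eigenvalues of $\mx=\mm(u)^{-1/2}\mm(w)\mm(u)^{-1/2}$. Then
\[
D(w,u)\ge\sum_{j\in[d]}(\sqrt{\xi_j}-1)^2+\frac2p\sum_{i\in[n]}\rho_i(u)(\sqrt{w_i}-\sqrt{u_i})^2 .
\]
\end{lemma}
\begin{proof}
Let $t_i=w_i/u_i$. Since $\tr\mx-d=\sum_iu_i\rho_i(u)(t_i^\theta-1)$,
\[
D(w,u)=\frac1\theta\sum_j(\xi_j-1-\log\xi_j)+\sum_iu_i\rho_i(u)\Big(t_i-1-\frac{t_i^\theta-1}\theta\Big).
\]
For the first sum use $\log\xi\le2(\sqrt\xi-1)$ and $\theta<1$. For the second it suffices to show $t-1-(t^\theta-1)/\theta\ge(1-\theta)(\sqrt t-1)^2$. If $\theta\le1/2$, this follows from $(t^\theta-1)/\theta\le2(\sqrt t-1)$. If $\theta\ge1/2$, the AM--GM inequality gives $t^\theta\le(2\theta-1)t+(2-2\theta)\sqrt t$, which yields the lower bound $\frac{1-\theta}\theta(\sqrt t-1)^2$.
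\end{proof}

In particular $f$ is convex, its minimizer is $w_p(\ma)$, and $G_0(w)=D(w,w_p(\ma))$ is the ordinary optimality gap.

\section{Main result}\label{sec:main}

In this section we show how to shrink $G_\tau$ in exchange for a small increase in $\tau$. Fix $0<\eps<1$ and integers $K\ge1$ and $L\ge24$. We will raise $\tau$ at most $K$ times, gaining a factor $L/3$ each time. With $m=\min\{p,1/\eps\}$, set
\begin{equation}\label{eq:params}
\begin{gathered}
\nu=\frac1{\sqrt m},\qquad \gamma=\frac{\eps}{32K},\qquad \delta=\frac\gamma4,\qquad \ell=\frac{\eps^2}{2^{12}Ln},\\
N=\Big\lceil100\log\frac1{\nu\ell}\Big\rceil,\qquad \alpha=\frac{\nu}{8N},\qquad T=\Big\lceil\frac{4KL}{\alpha}\Big\rceil .
\end{gathered}
\end{equation}
Then $\eps\le\nu\le1$ and $N\ge1000$, and therefore
\begin{equation}\label{eq:range}
\log\frac4{\alpha\ell}\le\log(32N)+\frac N{100}\le\frac N{40}.
\end{equation}
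Call $w$ \emph{admissible} if $w\in[\ell,4/\alpha]^n$ and $\rho(w)\le(1+\nu/4)\one$. The vector $\one$ is admissible. Throughout the section, $w$ is admissible and $0\le\tau\le\eps/16-2\gamma$.

\begin{algorithm}[ht]
\caption{$\Descend(w,\tau)$}\label{alg:descend}
\Input{An admissible vector $w$ and a penalty $0\le\tau\le\eps/16-2\gamma$}
\Output{A vector in $\R^n_{>0}$}
Set $x^{(0)}=z^{(0)}=w$ and $\lambda=\tau+3\gamma/2$\;
\For{$t=0,\dots,T-1$}{
$y^{(t)}=(1-\alpha)x^{(t)}+\alpha z^{(t)}$\;
Compute a $\delta$-estimate $\tilde\rho$ of $\rho(y^{(t)})$\;
$z^{(t+1)}=\operatorname{argmin}_{z\ge\ell\one}\big\{\ip{\one-\tilde\rho}{z}+\lambda\norm{z-w}_1+4\nu\KL(z,z^{(t)})\big\}$\;
$x^{(t+1)}=(1-\alpha)x^{(t)}+\alpha z^{(t+1)}$\;
}
\Return{$\frac1T\sum_{t=0}^{T-1}x^{(t)}$}
\end{algorithm}

The minimization in Algorithm~\ref{alg:descend} separates over coordinates, and its solution is
\[
z_i^{(t+1)}=\max\Big\{\ell,\ \med\Big(z_i^{(t)}e^{(\tilde\rho_i-1-\lambda)/(4\nu)},\ w_i,\ z_i^{(t)}e^{(\tilde\rho_i-1+\lambda)/(4\nu)}\Big)\Big\}.
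\]
So an iteration costs one leverage score computation and $O(n)$ further operations. Whenever $\rho(y^{(t)})\le2\cdot\one$, we have $\norm{\tilde\rho-\rho(y^{(t)})}_\infty\le\gamma/2$. As $\lambda+\gamma/2\le\eps/16\le\nu/8$, in that case
\begin{equation}\label{eq:zstep}
z_i^{(t)}\exp\Big(\frac{\rho_i(y^{(t)})-1-\nu/8}{4\nu}\Big)\le z_i^{(t+1)}\le\max\Big\{\ell,\ z_i^{(t)}\exp\Big(\frac{\rho_i(y^{(t)})-1+\nu/8}{4\nu}\Big)\Big\}.
\end{equation}

We begin by showing that $\rho$ never gets much larger than $1$. The reason is that $\rho_i$ can only rise slowly, and while it is large $z_i$ grows geometrically inside a bounded range.

\begin{lemma}\label{lem:inv}
For $0\le t\le T$,
\begin{equation}\label{eq:inv}
x^{(t)},z^{(t)}\in[\ell,4/\alpha]^n\qquad\text{and}\qquad\rho(x^{(t)})\le(1+\nu/2)\one .
\end{equation}
For $0\le t<T$, the bounds \eqref{eq:zstep} hold, and
\begin{equation}\label{eq:inv2}
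\rho(y^{(t)})\le\rho((1-\alpha)x^{(t)})\le(1+\nu)\one,\qquad z^{(t+1)}\le2z^{(t)} .
\end{equation}
Moreover, the output of $\Descend(w,\tau)$ is admissible.
\end{lemma}
\begin{proof}
Suppose \eqref{eq:inv} holds at some time $t<T$. Lemma~\ref{lem:rho} and $\alpha\le\nu/4$ give the first part of \eqref{eq:inv2}. Hence \eqref{eq:zstep} holds, and it gives $z^{(t+1)}\le e^{9/32}z^{(t)}\le2z^{(t)}$.

We now prove \eqref{eq:inv} by induction. It holds at time $0$; assume it holds at times $0,\dots,t$. If $z_i^{(t+1)}>z_i^{(t)}$, then \eqref{eq:zstep} forces $\rho_i(y^{(t)})\ge1/2$. In that case $\alpha z_i^{(t)}\le y_i^{(t)}\le2$, so $z_i^{(t+1)}\le4/\alpha$. Thus $z^{(t+1)}$ lies in $[\ell,4/\alpha]^n$, and so does $x^{(t+1)}$.

Fix $i$ and write $r_s=\rho_i(x^{(s)})$, with the convention $x^{(-1)}=x^{(0)}$. For $0\le s\le t$ we have $y^{(s)}=x^{(s)}+(1-\alpha)(x^{(s)}-x^{(s-1)})$, so convexity of $\rho_i$ gives
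\[
\rho_i(y^{(s)})\ge r_s+(1-\alpha)(r_s-r_{s-1}).
\]
Take any $0\le t_0\le t$ and multiply the lower bounds in \eqref{eq:zstep} over the steps $t_0,\dots,t$. Since $\log(z_i^{(t+1)}/z_i^{(t_0)})\le N/40$ by \eqref{eq:range}, we get
\begin{equation}\label{eq:window}
\sum_{s=t_0}^t\Big(r_s-1-\frac\nu8\Big)\le\frac{\nu N}{10}+(1-\alpha)(r_{t_0-1}-r_t).
\end{equation}
Also, $x^{(s+1)}\ge(1-\alpha)x^{(s)}$ gives $r_{s+1}\le r_s/(1-\alpha)\le r_s+2\alpha$ for $0\le s\le t$.

Suppose that $r_{t+1}>1+\nu/2$. As $2\alpha N=\nu/4$, we then have $r_s>1+\nu/4$ for all $s$ with $\max\{0,t+1-N\}\le s\le t$. Since $r_0\le1+\nu/4$, it follows that $t_0:=t+1-N\ge1$. For this $t_0$ the left side of \eqref{eq:window} exceeds $\nu N/8$. On the other hand $r_{t_0-1}\le1+\nu/2<r_t+2\alpha$, so the right side is at most $\nu N/10+2\alpha<\nu N/8$. This contradiction completes the induction.

Finally, the output $\bar x$ lies in $[\ell,4/\alpha]^n$. Convexity and \eqref{eq:window} with $t_0=0$ and $t=T-1$ give $\rho_i(\bar x)\le1+\nu/8+(\nu N/10+2)/T$. This is at most $1+\nu/4$ because $T\ge8N/\nu$.
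\end{proof}

The next lemma plays the role that smoothness has in the usual analysis of accelerated methods.

\begin{lemma}\label{lem:smooth}
Fix $0\le t<T$ and write $x,y,z,x^+,z^+$ for $x^{(t)},y^{(t)},z^{(t)},x^{(t+1)},z^{(t+1)}$. Then
\[
f(x^+)\le(1-\alpha)f(x)+\alpha\big[f(y)+\ip{\nabla f(y)}{z^+-y}+4\nu\KL(z^+,z)+n\ell\big].
\]
\end{lemma}
\begin{proof}
Since $x^+=(1-\alpha)x+\alpha z^+$, the claim is equivalent to
\begin{equation}\label{eq:goal}
D(x^+,y)-(1-\alpha)D(x,y)\le4\alpha\nu\KL(z^+,z)+\alpha n\ell .
\end{equation}
Let $b=(1-\alpha)x$ and $I=\{i:\rho_i(y)<1-\nu\}$. For $i\in I$, \eqref{eq:zstep} and $e^{-7/32}\le5/6$ give $z_i^+\le\max\{\ell,5z_i/6\}\le z_i$. If $z_i^+\le5z_i/6$, then $\kl(z_i^+,z_i)\ge(z_i-z_i^+)^2/(2z_i)\ge(z_i-z_i^+)/12$. Otherwise $z_i^+=\ell$ and $z_i\le6\ell/5$. In both cases
\begin{equation}\label{eq:I}
0\le z_i-z_i^+\le12\kl(z_i^+,z_i)+\ell\qquad(i\in I).
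\end{equation}

We split the step in two. Let $\hat z$ agree with $z^+$ on $I$ and with $z$ elsewhere, and let $\hat y=b+\alpha\hat z$. Then $b\le\hat y\le y$, so $\pi:=\nabla f(y)-\nabla f(\hat y)=\rho(\hat y)-\rho(y)$ is nonnegative. Apply the identity $D(u,y)=D(u,\hat y)+D(\hat y,y)-\ip\pi{u-\hat y}$ to $u=x^+$ and to $u=x$. Together with $D\ge0$ and $D(\hat y,y)\le D(\hat y,y)+D(y,\hat y)=\ip\pi{y-\hat y}$, this gives
\begin{align}
D(x^+,y)-(1-\alpha)D(x,y)
&=D(x^+,\hat y)-(1-\alpha)D(x,\hat y)+\alpha D(\hat y,y)+\alpha\ip\pi{\hat y-z^+}\notag\\
&\le D(x^+,\hat y)+\alpha\ip\pi y .\label{eq:split}
\end{align}

Consider the second term. Since $\ip{\rho(y)}y=d=\ip{\rho(\hat y)}{\hat y}$, we have $\ip\pi y=\ip{\rho(\hat y)}{y-\hat y}$. Using $\rho(\hat y)\le\rho(b)\le2\cdot\one$, then \eqref{eq:I} and $\alpha\le\nu/6$, we obtain
\begin{equation}\label{eq:partI}
\alpha\ip\pi y\le2\alpha^2\sum_{i\in I}(z_i-z_i^+)\le4\alpha\nu\sum_{i\in I}\kl(z_i^+,z_i)+\alpha n\ell .
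\end{equation}

For the first term let $g=z^+-\hat z$, which vanishes on $I$. For $s\in[0,1]$ put $\zeta=\hat z+sg$ and $\mh_s=\nabla^2f(b+\alpha\zeta)$. The vector $\zeta$ is positive and at most $2z$. For $i\notin I$,
\[
\alpha(\mh_s\zeta)_i\le\rho_i(b)-\rho_i(b+\alpha\zeta)\le\rho_i(b)-\rho_i(b+2\alpha z)\le2\big(\rho_i(b)-\rho_i(y)\big)\le4\nu .
\]
The first and third inequalities use convexity of $\rho_i$, the second uses monotonicity, and the last uses \eqref{eq:inv2} and $i\notin I$. The matrix $\mh_s$ is symmetric with nonnegative entries, and $2g_ig_j\le g_i^2\zeta_j/\zeta_i+g_j^2\zeta_i/\zeta_j$. Hence $g^\top\mh_sg\le\sum_i(\mh_s\zeta)_i\,g_i^2/\zeta_i$. By Taylor's formula,
\[
D(x^+,\hat y)=\alpha^2\int_0^1(1-s)\,g^\top\mh_sg\,ds\le4\alpha\nu\sum_{i\notin I}\int_0^1\frac{(1-s)g_i^2}{z_i+sg_i}\,ds=4\alpha\nu\sum_{i\notin I}\kl(z_i^+,z_i).
\]
Substituting this and \eqref{eq:partI} into \eqref{eq:split} proves \eqref{eq:goal}.
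\end{proof}

We can now show that $\Descend$ nearly minimizes $f$ plus an $\ell_1$ penalty. The leverage score errors appear only as a mismatch of $\gamma$ between the penalties on the two sides. They add no term that grows with $d$.

\begin{lemma}\label{lem:prox}
Let $\Delta\ge\eps^2/512$ and suppose $G_\tau(w)\le2\Delta$. Then $\bar x=\Descend(w,\tau)$ satisfies
\[
f(\bar x)+(\tau+\gamma)\norm{\bar x-w}_1\le f(u)+(\tau+2\gamma)\norm{u-w}_1+\Delta/L\qquad\text{for all }u\in\R^n_{>0}.
\]
\end{lemma}
\begin{proof}
For $j=1,2$ let $h_j(u)=f(u)+(\tau+j\gamma)\norm{u-w}_1$. Extend $h_2$ to $\R^n_{\ge0}$, with value $+\infty$ where $\mm(u)$ is singular. It is lower semicontinuous and coercive, so it has a minimizer $u^*$. This minimizer is positive: raising a zero coordinate to a small $s>0$ would increase $\log\det\mm$ by $\Omega(s^\theta)$ and the other terms by only $O(s)$. It suffices to prove the lemma for $u^*$.

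We first show that $u^*$ is close to $w$. By optimality, $-\nabla f(u^*)$ is a subgradient of $(\tau+2\gamma)\norm{\cdot-w}_1$ at $u^*$. It follows that $\rho(u^*)\ge\frac12\one$, hence $u^*\le2\cdot\one$, and that
\[
0\le D(w,u^*)\le f(w)-h_2(u^*)\le G_\tau(w)-2\gamma\norm{u^*-w}_1 .
\]
This gives $\Hel(u^*,w)\le\norm{u^*-w}_1\le\Delta/\gamma=32K\Delta/\eps$. By Lemma~\ref{lem:growth} it also gives $\Hel(u^*,w)\le2p\Delta$. So $\Hel(u^*,w)\le32Km\Delta$.

Let $u=\max\{u^*,\ell\one\}$. Each $u_i$ lies between $u_i^*$ and $w_i$, and $\nabla f\le\one$ everywhere. With \eqref{eq:klhel} and \eqref{eq:range} we conclude that
\begin{equation}\label{eq:comp}
h_2(u)\le h_2(u^*)+n\ell,\qquad \KL(u,w)\le\Big(2+\log\frac2\ell\Big)\Hel(u^*,w)\le\frac{4NK\Delta}{5\nu^2}.
\end{equation}

Now consider one iteration, in the notation of Lemma~\ref{lem:smooth}. The optimality condition for $z^+$, tested at $u\ge\ell\one$, is the standard three-point inequality
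\[
\ip{\one-\tilde\rho}{z^+-u}+\lambda\norm{z^+-w}_1+4\nu\KL(z^+,z)\le\lambda\norm{u-w}_1+4\nu\big(\KL(u,z)-\KL(u,z^+)\big).
\]
Replacing $\one-\tilde\rho$ by $\nabla f(y)$ changes the left side by at most $\frac\gamma2(\norm{z^+-w}_1+\norm{u-w}_1)$. Adding $f(y)+\ip{\nabla f(y)}{u-y}\le f(u)$, we get
\begin{multline*}
f(y)+\ip{\nabla f(y)}{z^+-y}+(\tau+\gamma)\norm{z^+-w}_1+4\nu\KL(z^+,z)\\
\le h_2(u)+4\nu\big(\KL(u,z)-\KL(u,z^+)\big).
\end{multline*}
By Lemma~\ref{lem:smooth} and convexity of the norm,
\[
h_1(x^+)\le(1-\alpha)h_1(x)+\alpha\big[h_2(u)+4\nu\big(\KL(u,z)-\KL(u,z^+)\big)+n\ell\big].
\]
Sum over $t=0,\dots,T-1$ and divide by $\alpha T$. The function $h_1$ is convex and $h_1(w)-h_1(x^{(T)})\le G_\tau(w)\le2\Delta$, so
\[
h_1(\bar x)-h_2(u^*)\le\frac{2\Delta}{\alpha T}+\frac{4\nu\KL(u,w)}T+2n\ell\le\frac\Delta{2L}+\frac{\Delta}{10L}+\frac\Delta{4L}\le\frac\Delta L .
\]
Here we used \eqref{eq:comp}, $T\ge4KL/\alpha=32KLN/\nu$ and $\Delta\ge\eps^2/512$.
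\end{proof}

The mismatch between the penalties matters little when the step is short, and a sequence of steps must contain a short one. Accordingly, define $\Stage(w,\tau)$ as follows. Set $w^{(0)}=w$ and compute $w^{(j)}=\Descend(w^{(j-1)},\tau)$ for $j=1,\dots,L$. Return the $w^{(j)}$ for which $s_j:=\norm{w^{(j)}-w^{(j-1)}}_1$ is smallest.

\begin{theorem}[Shrinking the penalized gap]\label{thm:stage}
Let $w$ be admissible, let $0\le\tau\le\eps/16-2\gamma$, and suppose $G_\tau(w)\le\Delta$ with $\Delta\ge\eps^2/512$. Then $\Stage(w,\tau)$ makes $LT$ many $\delta$-approximate leverage score computations and returns an admissible $w'$ with
\[
G_{\tau+2\gamma}(w')\le3\Delta/L .
\]
\end{theorem}
\begin{proof}
All $w^{(j)}$ are admissible by Lemma~\ref{lem:inv}. Suppose $G_\tau(w^{(j-1)})\le2\Delta$. Lemma~\ref{lem:prox} with $u=w^{(j-1)}$ gives $f(w^{(j)})+(\tau+\gamma)s_j\le f(w^{(j-1)})+\Delta/L$. Since
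\begin{equation}\label{eq:tri}
\norm{u-w^{(j-1)}}_1\le\norm{u-w^{(j)}}_1+s_j\qquad\text{for all }u,
\end{equation}
it follows that
\[
G_\tau(w^{(j)})\le G_\tau(w^{(j-1)})-\gamma s_j+\Delta/L .
\]
By induction, this inequality and the bound $G_\tau(w^{(j)})\le2\Delta$ hold for all $j\le L$. Summing and using $G_\tau\ge0$ gives $\gamma\sum_js_j\le2\Delta$, so the selected index has $\gamma s_j\le2\Delta/L$. For this index and every $u$, Lemma~\ref{lem:prox} and \eqref{eq:tri} yield
\[
f(w^{(j)})-f(u)-(\tau+2\gamma)\norm{u-w^{(j)}}_1\le\gamma s_j+\Delta/L\le3\Delta/L.\qedhere
\]
\end{proof}

\section{Obtaining two-sided approximations and estimates}\label{sec:alg}

Two more lemmas turn Theorem~\ref{thm:stage} into an algorithm. The first lets us reset the penalty to zero as long as the gap is large. This is why the precision does not depend on $n$.

\begin{lemma}\label{lem:reset}
For $w\in\R^n_{>0}$ and $0\le\tau\le\eps/16$, we have $G_0(w)\le2G_\tau(w)+dm\eps^2/4$.
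\end{lemma}
\begin{proof}
Let $u=w_p(\ma)$ and $G=G_0(w)$. Then $G\le G_\tau(w)+\tau\norm{w-u}_1$.

Suppose $m=p$, so that $\tau p\le1/16$. Lemma~\ref{lem:growth} gives $\Hel(w,u)\le pG/2$. By Cauchy--Schwarz and $\norm u_1=d$, we have $\norm{w-u}_1\le\Hel(w,u)+2\sqrt{d\Hel(w,u)}$. Thus
\[
\tau\norm{w-u}_1\le G/32+\tau\sqrt{2pdG}\le G/32+G/4+2pd\tau^2,
\]
and $G\le2G_\tau(w)+pd\eps^2/64$.

Suppose $m=1/\eps$. From $f(u)\le f(w/2)=f(w)-\norm w_1/2+d\log2$ we get $\norm w_1\le2G+2d$. Hence $\tau\norm{w-u}_1\le G/8+3d\eps/16$, and $G\le2G_\tau(w)+d\eps/4$.
\end{proof}

The second lemma converts a small penalized gap into a guarantee for every coordinate, with no loss in $p$ or $d$.

\begin{lemma}\label{lem:round}
Suppose $G_{\eps/16}(w)\le\eps^2/512$, and let $\tilde\rho$ be a $\delta$-estimate of $\rho(w)$ with $\delta\le\eps/128$. Put
\begin{equation}\label{eq:round}
c_i=\med(1-\eps/4,\ \tilde\rho_i,\ 1+\eps/4),\qquad v_i=w_i\,(\tilde\rho_i/c_i)^{p/2}.
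\end{equation}
Then $v$ is a two-sided $\eps$-approximation.
\end{lemma}
\begin{proof}
Write $\tau=\eps/16$ and $q_i=q_i(w)$, and let
\[
\me=\mm(w)^{-1/2}\big(\mm(v)-\mm(w)\big)\mm(w)^{-1/2},\qquad \beta=\sum_iq_i\,|v_i^\theta-w_i^\theta| .
\]
As in \cite[Lemma 4]{AGS24}, the triangle inequality over the rank-one terms shows that $\me$ has trace norm at most $\beta$. We claim that $\beta<\eps/20$.

The function $\psi_i(s)=q_is^{\theta-1}$ is decreasing, and $\psi_i(v_i)=c_i\rho_i(w)/\tilde\rho_i$. If $v_i>w_i$, then $c_i=1+\eps/4$, and for $s\in[w_i,v_i]$,
\[
\frac{1+\tau}{\psi_i(s)}\le\frac{(1+\tau)(1+\delta)}{1+\eps/4}\le1-\frac\eps{10}.
\]
If $v_i<w_i$, then $c_i=1-\eps/4$, and for $s\in[v_i,w_i]$,
\[
\frac{1-\tau}{\psi_i(s)}\ge\frac{(1-\tau)(1-\delta)}{1-\eps/4}\ge1+\frac\eps{10}.
\]
Multiply by $\psi_i(s)$ and integrate. In either case, for every $u_i$ between $w_i$ and $v_i$,
\begin{equation}\label{eq:coord}
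\frac{q_i(u_i^\theta-w_i^\theta)}\theta-(u_i-w_i)-\tau|u_i-w_i|\ge\frac\eps{10}\cdot\frac{q_i|u_i^\theta-w_i^\theta|}\theta .
\end{equation}
Suppose $\beta\ge\eps/20$. Choose $t\in(0,1]$ with $t\beta=\eps/20$ and define $u$ by $u^\theta=w^\theta+t(v^\theta-w^\theta)$. Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$,
\[
\log\det\mm(u)-\log\det\mm(w)=\log\det(\mathbf I+t\me)\ge\sum_iq_i(u_i^\theta-w_i^\theta)-(t\beta)^2 .
\]
Combining this with \eqref{eq:coord} gives
\[
G_\tau(w)\ge f(w)-f(u)-\tau\norm{u-w}_1\ge\frac1\theta\Big(\frac\eps{10}\,t\beta-(t\beta)^2\Big)\ge\frac{\eps^2}{400},
\]
contrary to the hypothesis. This proves the claim.

It follows that $(1-\eps/20)\mm(w)\preceq\mm(v)\preceq(1+\eps/20)\mm(w)$. Therefore
\[
\frac{v_i}{\sigma_i(\mv^{\theta/2}\ma)}=\frac{\tilde\rho_i}{\rho_i(w)}\cdot\frac1{c_i}\cdot\frac{q_i(w)}{q_i(v)}
\in\Big[\frac{(1-\delta)(1-\eps/20)}{1+\eps/4},\ \frac{(1+\delta)(1+\eps/20)}{1-\eps/4}\Big],
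\]
and this interval is contained in $[1-\eps,1+\eps]$.
\end{proof}

The complete method is Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{Two-sided approximation from coarse leverage scores}\label{alg:main}
\Input{$\ma\in\R^{n\times d}$, $p>2$, accuracy $0<\eps<1$, integers $K\ge1$ and $L\ge24$}
\Output{A vector $v\in\R^n_{>0}$}
Set the parameters as in \eqref{eq:params}, and set $w=\one$, $J=\lceil\log_2(n/\eps^2)\rceil$\;
\lFor{$j=1,\dots,J$}{$w\leftarrow\Stage(w,0)$}
\lFor{$j=1,\dots,K$}{$w\leftarrow\Stage(w,2(j-1)\gamma)$}
Compute a $\delta$-estimate $\tilde\rho$ of $\rho(w)$\;
\Return{the vector $v$ given by \eqref{eq:round}}
\end{algorithm}

\begin{theorem}[Correctness]\label{thm:alg}
Algorithm~\ref{alg:main} makes $(J+K)LT+1$ leverage score computations of precision $\eps/(128K)$. After its first loop, $G_0(w)\le dm\eps^2$. If $(L/3)^K\ge512\,dm$, its output is a two-sided $\eps$-approximation.
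\end{theorem}
\begin{proof}
The vector $w$ stays admissible throughout. Since $w_p(\ma)\le\one$, we have $\mm(w_p(\ma))\preceq\mm(\one)$ and so $G_0(\one)\le n$. Suppose $G_0(w)\le\Delta$ with $\Delta\ge dm\eps^2$. By Theorem~\ref{thm:stage}, $w'=\Stage(w,0)$ has $G_{2\gamma}(w')\le\Delta/8$, and Lemma~\ref{lem:reset} then gives $G_0(w')\le\Delta/2$. So after $j$ iterations of the first loop, $G_0(w)\le\max\{2^{-j}n,\,dm\eps^2\}$. For $j=J$ this bound equals $dm\eps^2$.

By Theorem~\ref{thm:stage} and induction, after $j$ iterations of the second loop,
\[
G_{2j\gamma}(w)\le\max\big\{(3/L)^j\,dm\eps^2,\ \eps^2/512\big\}.
\]
As $2K\gamma=\eps/16$, the case $j=K$ is the hypothesis of Lemma~\ref{lem:round}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
Take $K=2k+3$ and $L=\lceil24(dm)^{1/(2k)}\rceil$. Then $(L/3)^K\ge512\,dm$ and $\eps/(128K)\ge\eps/(640k)$. Since $dm\le n/\eps$, each of $J$, $K$ and $N$ is $O(\log(2n/\eps))$. Also $T=O(KLN\sqrt m)$. The count in Theorem~\ref{thm:alg} is thus $O(kL^2\sqrt m\log^2(2n/\eps))$, as stated. For (i) take $k=\lfloor\log_2(2dm)\rfloor$, so that $(dm)^{1/k}\le2$. For (ii) take the smaller of this value and $\lceil1/c\rceil$.
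\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Run only the first loop of Algorithm~\ref{alg:main}, with $K=1$, $L=24$ and accuracy $\eps_0=\eps/(8p^{3/2}\sqrt d)$. Then $m=p$ and $\delta=\eps_0/128$, and the loop makes $O(\sqrt p\log^2(pn/\eps))$ computations. By Theorem~\ref{thm:alg} it ends with $G_0(w)\le\eta^2$, where $\eta=\eps/(8p)$. Let $u=w_p(\ma)$. Lemma~\ref{lem:growth} gives $(1-\eta)^2\mm(u)\preceq\mm(w)\preceq(1+\eta)^2\mm(u)$.

As in \cite{GSZ26,Pad26}, we finish with a full Cohen--Peng update. Compute a $\delta$-estimate $\tilde\rho$ of $\rho(w)$ and output $v_i=w_i\tilde\rho_i^{\,p/2}$. Since $u_i=q_i(u)^{p/2}$ by \eqref{eq:lewis},
\[
\Big|\log\frac{v_i}{u_i}\Big|=\frac p2\,\Big|\log\frac{\tilde\rho_i}{\rho_i(w)}+\log\frac{q_i(w)}{q_i(u)}\Big|\le p\delta+2p\eta\le\frac\eps2 .
\]
Hence $v$ is an $\eps$-estimate.
\end{proof}

We close by showing that the precision in Theorem~\ref{thm:intro}(ii) cannot be relaxed by more than a constant factor.

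\begin{proposition}\label{prop:lower}
Let $n>d$ and $\delta>2\eps/(1-\eps)$. Consider any algorithm, possibly randomized, that accesses its input only through $\delta$-approximate leverage score computations. For some $n\times d$ input and some valid answers, it outputs a two-sided $\eps$-approximation with probability at most $1/2$.
\end{proposition}
\begin{proof}
Take $\ma$ with $a_1=a_2$. For $j=1,2$, let $\ma_j$ be $\ma$ with row $j$ multiplied by $\sqrt{1+\delta}$. For every query $\ms$ we have $\ma^\top\ms^2\ma\preceq\ma_j^\top\ms^2\ma_j\preceq(1+\delta)\ma^\top\ms^2\ma$, so $\sigma_i(\ms\ma)/\sigma_i(\ms\ma_j)\in[(1+\delta)^{-1},1+\delta]$ for all $i$. Hence $\sigma(\ms\ma)$ is a valid answer for both inputs, and with these answers the output has the same distribution on both.

For any positive $v$, the ratio $\rho_1(v)/\rho_2(v)$ equals $(1+\delta)(v_2/v_1)^{2/p}$ for $\ma_1$ and $(1+\delta)^{-1}(v_2/v_1)^{2/p}$ for $\ma_2$. Condition \eqref{eq:two} confines this ratio to $[\frac{1-\eps}{1+\eps},\frac{1+\eps}{1-\eps}]$. Since $1+\delta>\frac{1+\eps}{1-\eps}$, no $v$ is correct for both inputs.
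\end{proof}

\end{document}
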